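# Altitude-Loss Optimal Glides over Terrain in Layered Winds – An Exact Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

After an engine failure, an aircraft should reach a landing site while losing as little altitude as possible. Segal, Bar-Gill and Shimkin characterized such glides over ground obstacles for constant wind and air density. They gave a finite graph search, without a polynomial bound, and left altitude-dependent wind and density open. We treat a triangulated terrain with $n$ triangles under $m$ horizontal layers, each with its own wind and density. As in their model, turns are instantaneous and free. Suppose that the wind is slower than the maximum airspeed in every layer, except possibly the lowest. We prove that optimal glides hold a constant air heading except where they touch the terrain, and that the turning points for all destinations lie in one set of $O(n^2m^3)$ points. This set is computed exactly with polynomially many real arithmetic operations and obstacle-free glide computations. For a constant wind of any strength the bound is $O(n^2)$, and this order is attained. If layered winds may exceed the maximum airspeed by any fixed fraction, reachability becomes NP-hard.

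## Nomenclature

| Symbol | Meaning |
|---|---|
| ALO | Altitude-loss optimal |
| $P_A,\ P_B$ | Engine cutoff position and landing site |
| $\tau$ | Altitude lost since cutoff |
| $D(x)$ | Largest altitude loss that the terrain allows at $x$ |
| $T(x)$ | Least altitude loss with which $x$ can be reached |
| $W_j,\ f_j,\ K_j$ | Wind, sink rate and velocity set of layer $j$ |
| $m$ | Number of layers |
| $n,\ N$ | Number of triangles before and after refinement |

## I. Introduction

A pilot without thrust needs to know which landing sites are reachable, and how to reach one with the most altitude in reserve. Terrain complicates both questions, because the obstacles grow as the aircraft descends.

Segal, Bar-Gill and Shimkin [1] studied this problem for constant wind and density, building on their obstacle-free solution [2]. When the obstacles have finitely many tangent points, they show that an ALO trajectory to an obstructed target begins with a straight glide to such a point, and that two tangent points per obstacle suffice [1, Theorems 2 and 3]. Iterating this rule yields a graph containing the optimum [1, Theorems 4 and 5]. The graph is proved finite for a grid approximation of the obstacles, but no polynomial bound on its size is given. Their conclusion names two difficulties with altitude-dependent wind: free glides cease to be straight, and the reduction to planar problems may fail. We resolve both for layered atmospheres over triangulated terrain.

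### A. Literature Review

Emergency landing planners have used heuristic extensions of visibility graphs [4] and numerical reachability analysis [5]. Closest to our setting is the work of Piccioli [3], who allows nonuniform wind and solves a Hamilton–Jacobi equation on a grid. That method is fast, but its output is an approximation. The optimality of a constant heading in a wind that depends only on time goes back to Zermelo's navigation problem [6], [7].

Exact algorithms are known for related planar problems. These include convex polygons that move more slowly than the robot [8], polygons that appear and disappear [9], and growing discs [10]. In those models the velocity set of the robot is fixed. Here it changes from layer to layer, and the obstacles merge and grow at arbitrary speeds.

We borrow two ideas from computational geometry: counting edge sequences through the non-crossing of optimal paths [11], and working in the universal cover of a triangulated region [12]. Our convexity proof follows the local-to-global pattern of the Tietze–Nakajima theorem. Hardness is known for moving obstacles [13] and for time-dependent networks without waiting [14], [15]. Our reduction realizes such a network using only a fixed terrain and horizontally uniform winds.

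### B. Main Contribution and Paper Outline

Our main result is Theorem 3. It assumes a triangulated terrain and a wind slower than the maximum airspeed in all layers but the lowest. It therefore covers a constant wind of any strength, where the polynomial bound is already new to our knowledge.

The contributions are: (1) Under these assumptions, ALO trajectories consist of constant-heading glides, and each turning point has at most two successors per terrain edge. (2) The turning points of all ALO trajectories number $O(n^2m^3)$, and an exact algorithm finds them in polynomially many steps. (3) For winds slightly above the maximum airspeed, reachability is NP-hard. (4) For one layer, the resulting $O(n^2)$ bound is optimal.

Section II states the problem. Section III develops the structure theory and the algorithm. Section IV proves hardness, Section V gives the quadratic example, and Section VI concludes. Two geometric propositions are proved in Appendices A and B.

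## II. Model and Problem Statement

### A. Frames of Reference

We use the aircraft model of [1], in which heading and airspeed can change instantaneously at no cost. As in [3], the altitude loss $\tau$ serves as the clock, so "earlier" means "higher". A *state* is a pair $(x,\tau)$, where $x\in\mathbb R^2$ is the ground position.

The layers are the intervals $[\tau_{j-1},\tau_j]$, with $0=\tau_0<\dots<\tau_m$. In layer $j$ the wind is $W_j$ and the airspeed $V$ ranges over $[V_j^{\min},V_j^{\max}]\subset(0,\infty)$. The sink rate $f_j(V)$ is positive, smooth and strictly convex. The sink rate $K_{SR}(V^3+V_0^4/V)$ of [1] has these properties at every density. If the unit vector $p$ is the heading relative to the air, then

$$
\frac{dx}{d\tau}=\frac{Vp+W_j}{f_j(V)}. \tag{1}
$$

### B. Terrain-Induced Obstacles

The map is a convex polygon $\Omega$ divided into $n$ triangles. The elevation, including the safety clearance, is continuous and affine on each triangle. Let $D(x)$ be the initial altitude minus this elevation. The terrain constraint is $\tau\le D(x)$, with equality allowed as in the free space of [1]. We take $\tau_m>\max D$.

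Cut the triangles along the contours $D=\tau_j$ and triangulate the pieces. This gives $N=O(nm)$ triangles, on none of which any $D-\tau_j$ changes sign. Unless stated otherwise, triangles, edges and vertices refer to this refinement. Edges are open segments.

Edges on which $D\le0$ will play no role. Every other edge $e$ has a layer $j(e)$ such that $\tau_{j(e)-1}<D\le\tau_{j(e)}$ on $e$.

### C. The Optimization Problem

Let $K_j$ be the convex hull of $0$ and the velocities (1). A *glide* is a Lipschitz curve with $x'\in K_j$ almost everywhere in layer $j$. It is *clear* if $\tau\le D(x(\tau))$ throughout. Define

$$
T(y)=\min\{t:\text{ a clear glide leads from }(P_A,0)\text{ to }(y,t)\}.
$$

By compactness, the minimum is attained whenever $y$ is reachable. A minimizing glide is called ALO.

Glides may *wait*, that is, descend on the spot. This enlarges the model, but Theorem 1 shows that ALO glides obey (1). Thus $T$ is the true optimum.

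**Assumption 1.** (a) $|W_j|<V_j^{\max}$ for every $j<m$. (b) $D(P_A)>0$, and no clear glide from $(P_A,0)$ reaches $\partial\Omega$.

Part (b) only asks that the map be large enough. Assumption 1 is in force throughout Sections II and III and the appendices.

### D. The ALO Free-Space Glide

For a heading $p$, let

$$
\sigma_j(p)=\max_V\frac{V+W_j\cdot p}{f_j(V)}.
$$

If $\sigma_j(p)\ge0$, the maximizing airspeed is unique, because $V+W_j\cdot p-\sigma_j(p)f_j(V)$ is strictly concave or strictly increasing in $V$. Let $v_j(p)$ be the corresponding velocity (1).

The face of $K_j$ with outer normal $p$ is $\{v_j(p)\}$, $[0,v_j(p)]$ or $\{0\}$, according as $\sigma_j(p)$ is positive, zero or negative. For $j<m$ the first case always holds, and $0$ is interior to $K_j$. The velocity $v_j(p)$ determines $p$, since it lies on a circle in $K_j$ whose normal there is $p$.

A *free glide* with heading $p$ has $x'=v_j(p)$ in each layer it uses, where $\sigma_j(p)\geq 0$ and $v_j(p)\ne0$. Its ground track may bend at the layer boundaries.

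**Proposition 1.** *Ignore the terrain. A glide from a state $a$ to a different ground point $y$ arrives earliest if and only if it is a free glide. The earliest glide is unique.*

*Proof.* The positions attainable at time $t$ form a convex set $C(t)$. It is a translate of a Minkowski sum of multiples of the $K_j$, and it varies continuously with $t$. At the earliest arrival time, $y$ lies on $\partial C(t)$. Let $p$ be an outer normal there. Every glide to $(y,t)$ has its velocity in the $p$-face of $K_j$ almost everywhere. If it spends time in layer $m$, minimality of $t$ forces the nonzero velocity $v_m(p)$ there. So it is a free glide.

Conversely, a free glide to $(y,t)$ maximizes $p\cdot x(t)$. A competitor that arrives no later, and then waits, must use the same faces. It therefore agrees with the free glide in the layers $j<m$. In layer $m$ it covers the same displacement with velocities in $[0,v_m(p)]$, so it agrees there too. ∎

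Write $t_a(y)$ for this earliest time, with $t_a(y)=\infty$ if there is none. For an edge $e$, put

$$
J(a,e)=\{y\in\bar e:\ t_a(y)\le D(y)\}.
$$

This set is a closed interval, possibly empty. Indeed, let $t^\circ$ be the later of the time of $a$ and $\tau_{j(e)-1}$. The attainable states in layer $j=j(e)$ form the convex set

$$
\{(c+(t-t^\circ)k,\ t):\ c\in C(t^\circ),\ k\in K_j,\ t^\circ\le t\le\tau_j\}. \tag{2}
$$

## III. Solution Concept and Algorithm

Each turning point will have at most two successors per edge. This alone would allow an exponential search tree. The main step is to show that only polynomially many successors are not beaten by another route.

### A. Trajectory Optimization – Where Optimal Glides Turn

**Proposition 2.** *If a glide is started from the same ground point strictly earlier, its track can be flown so that every point is passed strictly earlier. Consequently, an ALO glide satisfies $T(x(\tau))=\tau$ for all $\tau$.*

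*Proof.* Choose $\kappa>0$ with $\kappa K_i\subset K_j$ for all $i$ and all $j<m$. Fly $x(\varphi(\tau))$, where initially $\varphi(\tau)>\tau$. Set $\varphi'=1$ while $\tau$ and $\varphi(\tau)$ are in the same layer, and $\varphi'=\kappa$ otherwise. The velocities are admissible. The lead $\varphi(\tau)-\tau$ is constant in the first regime. In the second regime a layer boundary separates the two times and $\varphi$ strictly increases. Hence the lead stays positive.

Passing a point earlier preserves clearance. So an ALO glide cannot be improved at any intermediate point. ∎

**Definition 1.** A point $y$ is *tight* if $T(y)=D(y)$. An edge $e$ is *glidable* if $D$ is nonconstant on it and $K_{j(e)}$ contains the velocity $u_e$ along $e$ that maintains $\tau=D(x)$. A *turning point* is a state at which an ALO glide changes its heading.

**Theorem 1.** *Every ALO glide is a concatenation of free glides and has at most $nm$ straight pieces. Let $(y,t)$ be a turning point, and let $a$ be the preceding turning point or the initial state. Then:*

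*(a) $y$ is tight, and it is an endpoint of $J(a,e)$ for some edge $e$.*

*(b) If $y$ lies in a glidable edge, it is the highest reachable point of that edge.*

*Proof.* We first note a straightening rule.

> (S) Suppose that an ALO glide, at two times in one layer, is over a convex set on which $D$ is concave. Then it is a straight free glide between those times.

Indeed, the constant-velocity chord is clear. The free glide follows the same segment no more slowly, so it is clear too. Propositions 1 and 2 now give (S). Applying (S) to each original triangle in each layer gives the first assertion.

Suppose that $t<D(y)$. The free glide between two nearby states on either side of $(y,t)$ is then clear, so there is no turn. Suppose next that $t=D(y)$ and $y$ is interior to a triangle. If $t$ is a layer boundary, then $D\equiv t$ on the triangle and the glide cannot continue. Otherwise (S) excludes a turn. Thus $y$ is tight and lies on an edge or at a vertex.

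For (b), suppose that a higher point of $e$ is reachable. Reach it, wait until the terrain is touched, slide along $e$ to $y$, and continue as before. This glide is also ALO. The time $t$ is interior to layer $j(e)$, so (S), applied to the triangle entered after $y$, shows that the continuation has velocity $u_e$. Now apply (S) to the triangle from which the original glide arrives. It shows that there was no turn at $y$, a contradiction.

It remains to prove the endpoint claim. We show the following.

> (E) If $y$ is interior to $J(a,e)$ and $t_a(y)=D(y)$ exceeds the time of $a$, then $e$ is glidable and the free glide from $a$ arrives along $e$.

Take $y_0,y_1\in J(a,e)$ close to $y$, with midpoint $y$. By (2),

$$
y_i=c_i+(D(y_i)-t^\circ)k_i,\qquad D(y_i)>t^\circ .
$$

Averaging gives a glide to $(y,D(y))$. By Proposition 1 it is the free glide, with some heading $p$. Its last velocity $v_j(p)$ is an extreme point of $K_j$, so $k_0=k_1=v_j(p)$. Its position at time $t^\circ$ is the unique maximizer of $p\cdot c$ on $C(t^\circ)$, so $c_0=c_1$. Hence $y_1-y_0=(D(y_1)-D(y_0))v_j(p)$, which proves (E).

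By (b), a turning point inside an edge is not approached by sliding along that edge. So (E) gives (a) for such points. A vertex that belongs to $J(a,e)$ is automatically an endpoint. ∎

### B. The Number of Turning Points

Remove the vertices from the interior of $\Omega$, and let $X$ be the universal cover of what remains. It is a flat surface tiled by copies of the triangles, with their corners removed. The adjacency graph of these copies is a tree. Each copy of an interior edge separates $X$.

To avoid degenerate contacts, we use a slightly stronger aircraft. Fix $\varepsilon>0$ and extend the first layer back to time $-\varepsilon$. Let $A_0\subset X$ be a small open disc whose closure is interior to a triangle and projects to within $\varepsilon$ of $P_A$. Let $U_j$ be the open $\varepsilon$-neighborhood of $K_j$.

**Definition 2.** An *$\varepsilon$-glide* is a piecewise affine curve in $X$ that starts in $A_0$ at time $-\varepsilon$, has velocity in $U_j$ in layer $j$, and satisfies $\tau<D$. Let $S$ be the set of states of $\varepsilon$-glides.

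**Proposition 3.** *If two states of $S$ lie in one layer and over one triangle of $X$, then the segment between them lies in $S$.*

The proof is in Appendix A. The two glides may cross the same edges in different layers, so they cannot simply be averaged.

**Proposition 4.** *Let $G$ be a rooted polygonal plane tree in the interior of $\Omega$ that avoids the vertices. Suppose that each path from the root meets an edge $e$ in at most $r$ points, where $r\geq1$. Then a lift of $G$ to $X$ meets $O(Nr)$ copies of $e$.*

The proof is in Appendix B.

**Theorem 2.** *The reachable points of any edge form $O(Nm)$ intervals. An edge that is not glidable contains $O(Nm)$ tight points.*

*Proof.* Fix an edge $e$ and let $j=j(e)$. For $0<\theta\le1$ put

$$
t_\theta(y)=\tau_{j-1}+\theta\,(D(y)-\tau_{j-1}),\qquad E_\theta=\{y\in e:T(y)\le t_\theta(y)\}.
$$

We claim that $E_\theta$ has at most $c$ components, where $c=O(Nm)$ does not depend on $\theta$.

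Choose $y_1,\dots,y_k$ in different components, in order along $e$. Choose $w_i\notin E_\theta$ between $y_i$ and $y_{i+1}$. For sufficiently small $\varepsilon$, no $\varepsilon$-glide reaches a lift of $w_i$ by time $t_\theta(w_i)$, whatever the choice of $A_0$. Otherwise the Arzelà–Ascoli theorem would produce a clear glide showing that $w_i\in E_\theta$. Fix such an $\varepsilon$.

Take ALO glides to the $y_i$. By Proposition 2, their tracks are simple, and two tracks can meet only at equal times. Exchanging initial parts, we may assume that they form a plane tree rooted at $P_A$.

At each $y_i$ attach two short stubs, one into each side of $e$, so that the union remains a tree. Translate it by a generic vector $\delta$, much shorter than the stubs. The new tree $G$ avoids the vertices and crosses $e$ near every $y_i$. By (S), at most three straight pieces of an ALO glide touch $\bar e$ in each layer. So each root path of $G$ meets $e$ at most $3m+1$ times.

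Lift $G$, and center $A_0$ at its root. Let $e_i$ be the copy of $e$ that is crossed near $y_i$.

By Proposition 2, a start at time $-\varepsilon$ gives a positive lead along each track, independently of $\delta$. For small $\delta$, the translated track can therefore be flown as an $\varepsilon$-glide, with enough lead to move back to $y_i$. After waiting, we obtain

$$
(y_i,\ t_\theta(y_i)-\eta)\in S\quad\text{on the copy }e_i,
$$

for one small $\eta>0$ and all $i$. These states lie in layer $j$.

If $e_i=e_{i'}$ with $i<i'$, Proposition 3 puts $(w_i,t_\theta(w_i)-\eta)$ in $S$, which is impossible. So the copies $e_i$ are distinct, and Proposition 4 proves the claim. The case $\theta=1$ is the first assertion.

The increasing union $\bigcup_{\theta<1}E_\theta$ is the set $\{T<D\}$ on $e$. It also has at most $c$ components. Hence the tight points of $e$ form at most $2c$ intervals.

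Finally, start from $(P_A,0)$ and repeatedly adjoin the states $(y,D(y))$, where $y$ is an endpoint of some $J(a,e')$ and $a$ is already present. The resulting set is countable, and by Theorem 1 it contains every turning point. If $e$ is not glidable, apply (E) to the last free glide of an ALO glide to a tight point of $e$. It shows that this point belongs to the same countable set. Each of the $2c$ intervals is therefore a single point. ∎

### C. The ALO Trajectory Planning Algorithm

We count exact operations on real numbers. A *free-glide computation* finds either $t_a(y)$ and its heading, or the endpoints of $J(a,e)$. In each layer this amounts to intersecting a line with the explicit convex set (2). It is the counterpart of solving the speed-to-fly equation in [1], and it also decides whether an edge is glidable. Testing a free glide for clearance takes $O(nm)$ arithmetic operations.

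**Algorithm 1** (ALO search for all landing sites)

1. Let $\mathcal P$ be empty, and put $(P_A,0)$ in a queue.
2. While the queue is nonempty, remove a state $b=(y,t)$ with least $t$. Discard it if any of the following holds:
   - (i) $b\in\mathcal P$;
   - (ii) some $a\in\mathcal P$ has a clear free glide to $y$ with $t_a(y)<t$;
   - (iii) $y$ lies in a glidable edge, and $\mathcal P$ contains a state $(y',D(y'))$ with $y'$ in that edge.
3. If $b$ is not discarded, add it to $\mathcal P$. For every edge $e$, examine the endpoints $z$ of $J(b,e)$. If $t_b(z)=D(z)>t$ and the free glide is clear, queue $(z,D(z))$ with parent $b$. Return to step 2.
4. For a landing site $P_B$, minimize $t_a(P_B)$ over those $a\in\mathcal P$ whose free glide to $P_B$ is clear, allowing the glide of length zero. Trace the parents of the minimizer. If there is no such $a$, report that $P_B$ is unreachable.

**Theorem 3.** *Under Assumption 1, Algorithm 1 terminates with a set $\mathcal P$ of*

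$$
O(N^2m)=O(n^2m^3)
$$

*states that contains every turning point of every ALO glide from $(P_A,0)$. It uses $O(N|\mathcal P|^2)$ free-glide computations and clearance tests. For any $P_B$, step 4 then returns an ALO glide, or correctly reports that none exists, using $|\mathcal P|$ more of each.*

*Proof.* Every queued state is reachable, and states are removed in nondecreasing order of time.

A turning point $b$ that is not yet in $\mathcal P$ is never discarded. Rule (ii) would contradict Proposition 2. Under rule (iii), the state already in $\mathcal P$ would be at least as high as $b$, and so equal to $b$ by Theorem 1(b).

We claim that when a state of time $t$ is removed, every turning point of time less than $t$ is already in $\mathcal P$. Otherwise, take the first missing one along its ALO glide. Its predecessor is in $\mathcal P$, so it was queued by Theorem 1(a). Its time is less than $t$, so it has already been removed and accepted. This is a contradiction.

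If the removed state $(y,t)$ has $T(y)<t$, the last free glide of an ALO glide to $y$ thus starts in $\mathcal P$, and rule (ii) applies. Every accepted state other than the first is therefore tight.

It follows that $\mathcal P$ has at most one such state per vertex and one per glidable edge. By Theorem 2 it has $O(Nm)$ on each other edge. Hence $|\mathcal P|=O(N^2m)$. Each accepted state queues $O(N)$ others, and each of these is compared with at most $|\mathcal P|$ states. This proves termination and the operation count.

Once the queue is empty, the argument for the claim shows that all turning points are in $\mathcal P$. Step 4 is then correct by Theorem 1. ∎

## IV. Accounting for Winds Above the Maximum Airspeed

Assumption 1(a) ensures that arriving higher is never a disadvantage. Without it, waiting is not a harmless relaxation. In this section trajectories must obey (1) itself.

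**Theorem 4.** *Fix the aircraft and the air density, with units chosen so that $V^{\max}=f(V^{\max})=1$. Fix $\alpha>0$. For rational terrains and layers with $|W_j|\le1+\alpha$, deciding whether $P_B$ is reachable is NP-hard.*

*Proof.* We reduce from Subset Sum. The input consists of positive integers $g_1,\dots,g_k$ with sum $M$, and an integer target $b\in[0,M]$. Fix a rational $c\in(0,\frac12]$ with $1+4c^2\le(1+\alpha)^2$. Implicit constants below depend only on $c$ and the aircraft.

*Rigid directions.* Consider the wind $W=(\gamma,1)$, where $\gamma\in\{c,2c\}$. The two unit vectors

$$
\nu=(0,1),\qquad \nu=\frac{(2\gamma,\,1-\gamma^2)}{1+\gamma^2}
$$

satisfy $\nu\cdot W=1$. Flying at airspeed $1$ with heading $-\nu$ gives the velocity $W-\nu$, which is perpendicular to $\nu$. These two velocities are

$$
E_\gamma=(\gamma,0),\qquad F_\gamma=\frac{\gamma\,(\gamma^2-1,\,2\gamma)}{1+\gamma^2}.
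$$

For any velocity $v$ in (1), we have $f(V)\,\nu\cdot v=1+V\nu\cdot p$ and

$$
(1-V)^2\le|Vp+\nu|^2\le2(1+V\nu\cdot p).
$$

Hence $|v-(W-\nu)|^2=O(\nu\cdot v)$. Integrating and applying the Cauchy–Schwarz inequality gives the following.

> (R) A flight of duration $t$ in a strip of width $O(\eta)$ perpendicular to $\nu$ deviates from uniform motion at velocity $W-\nu$ by $O(\sqrt{t\eta})$.

Moreover, in both winds the function $\ell(x)=(c,1)\cdot x$ increases along every trajectory at a rate bounded below by a positive constant. This holds because $(c,1)\cdot W\ge1+c^2>|(c,1)|$.

*Layers.* Put $H=20M$. For $l=1,\dots,2k$, layer $l$ has wind $(\gamma_l,1)$ and thickness $H/\gamma_l$. Here $\gamma_l=c$ for odd $l$, and $\gamma_l=2c$ for even $l$. These layers end at a time $\tau^*$, and a calm layer follows.

Let $\xi(\tau)=\int_0^\tau\gamma$. Layer $l$ is then the range $(l-1)H\le\xi\le lH$. Call $\xi(\tau)-x_1(\tau)$ the *lag*. Flight at $E_\gamma$ preserves the lag. Flight at $F_\gamma$ through a northward distance $h$ increases the lag by $h/\gamma$, and increases $\xi$ by at most $h/\gamma$.

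*Terrain.* Let $P_A=(0,0)$ and $h_i=2c(g_1+\dots+g_i)$, with $h_0=0$. Form a plane network $\Gamma$ from the following segments.

- For $l\in\{2i-1,2i\}$, *ramp* $l$ starts at $((l-\frac12)H,h_{i-1})$ and runs in direction $F_{\gamma_l}$ to the line $x_2=h_i$.
- On each line $x_2=h_i$, an eastward road runs from the end of ramp $2i-1$ to the start of ramp $2i+2$. For $i=0$ it starts at $P_A$. For $i=k$ it ends at $R=(2kH-M-b,h_k)$.
- A last road joins $R$ to $P_B=R-(0,1)$.

Let $\rho=\max_V V/f(V)$, and fix a rational $t^*$ with $1\le\rho t^*\le1.1$. For a small rational $\eta>0$, set

$$
D(x)=\max\{-1,\ (\tau^*+t^*)(1-\operatorname{dist}_\infty(x,\Gamma)/\eta)\}.
$$

This is a piecewise affine terrain of polynomial size. It confines the aircraft to within $\eta$ of $\Gamma$.

*Exact routes.* A route along the eastward roads and ramps uses exactly one of the ramps $2i-1$ and $2i$ for each $i$. Flown at the rigid velocities, these add $2g_i$ and $g_i$ to the lag, respectively. The lag never exceeds $2M$. So on ramp $l$ the value of $\xi$ lies between $(l-\frac12)H$ and $(l-\frac12)H+4M$, well inside layer $l$.

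The final lag is $M+b'$, where $b'$ is the sum of the $g_i$ whose odd ramps were used. If some subset has sum $b$, its route is at $R$ at time $\tau^*$. It then reaches $P_B$ through the calm layer in time $1/\rho\le t^*$.

*Arbitrary trajectories.* Direct each segment of $\Gamma$ so that $\ell$ increases. The last road is then directed from $P_B$ to $R$. The angles between segments, and their angles with the level lines of $\ell$, are bounded below. Two corridors therefore overlap only within $O(\eta)$ of a common junction.

Before $\tau^*$, a trajectory spends time $O(\eta)$ near each junction and cannot move backward along a segment by more than $O(\eta)$. It thus follows a directed route, and cannot descend the last road by more than $O(\eta)$.

Apply (R) successively to the $O(k)$ segments of this route. On eastward roads it applies across layer boundaries, since $\nu=(0,1)$ in both winds. By induction, each ramp is flown within its own layer, and the lag differs from that of the exact route by $O(k\sqrt{\tau^*\eta})$. An $\eta$ of polynomial bit length makes all these errors less than $0.1$.

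To reach $P_B$, the aircraft must be within $1.1$ of it at time $\tau^*$. It has then passed all the ramps, and $x_2\ge h_k-0.1$. If its subset has sum $b'\ne b$, then both of its coordinates differ from those of $P_B$ by at least $0.9$. Since $0.9\sqrt2>1.1$, this is impossible. ∎

## V. A Worst-Case Reachability Scenario

For $m=1$, Theorem 3 gives $O(n^2)$ turning points. They are not tied to terrain vertices, and this many can occur.

**Theorem 5.** *For every $k\ge2$ there is a terrain with $O(k)$ triangles, in still air of constant density, for which any family of ALO glides serving all reachable destinations has at least $k(k-1)$ turning points.*

*Proof.* Choose units so that $K_1$ is the unit disc. Let $\delta=1/(1000k)$ and $P_A=(0,-L)$, with $L$ large. On a sufficiently large map, define a staircase by

$$
D(x)=L+x_2+\delta+\operatorname{dist}(x_2,\{1,\dots,k\})\qquad(x_2\le k+\tfrac12),
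$$

continued as a constant for larger $x_2$. For $i=1,\dots,k$, add a pyramid whose base is the square of side $2/5$ centered at $(i,0)$. Make it high enough to block the segment $|x_1-i|\le1/10$, $x_2=0$. This terrain has $O(k)$ triangles.

Call $\tau-L-x_2$ the *excess*. It starts at zero and never decreases. On each line $x_2=r$, for $r=1,\dots,k$, the terrain limits it to $\delta$.

Consider the destination $B=(i,r+\frac12)$, where $2\le r\le k$. For large $L$, the straight glide to $(i+\frac14,r)$ misses the pyramids and has excess at most $\delta$. The straight continuation to $B$ is clear and adds less than $0.06$. On the other hand, pyramid $i$ forces every glide to $B$ to have excess at least

$$
\sqrt{(r+\tfrac12)^2+\tfrac1{100}}-(r+\tfrac12)>2\delta .
$$

Let $z'$ and $z$ be the last points of an ALO glide to $B$ on the lines $x_2=r-1$ and $x_2=r$. The function $D$ is concave on the strips $r-1\le x_2\le r$ and $r\le x_2\le r+1$. By (S), the glide is straight from $z'$ to $z$ and from $z$ to $B$. Without a turn at $z$, its excess at $B$ would be at most $3\delta/2$. So it turns at $z$.

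Finally, $|z_1-i|<\frac12$, since otherwise the last segment alone would add more than $0.2$ to the excess. Different pairs $(i,r)$ therefore give different turning points. ∎

## VI. Conclusion

On triangulated terrain, the glide problem of [1] has an exact solution of polynomial size in any layered atmosphere whose winds, outside the lowest layer, are slower than the maximum airspeed. Constant-heading glides take the place of straight ones, and one set of turning points serves all landing sites. Winds above the maximum airspeed by any fixed fraction make reachability NP-hard.

Theorem 3 counts exact real operations and gives no bit-complexity bound, while Theorem 4 proves weak NP-hardness. We have not treated an upper-layer wind exactly equal to the maximum airspeed, continuously varying profiles, or the cost of turns. We do not claim that the running time or the dependence on $m$ is optimal.

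## Appendix A. Convexity in the Universal Cover

We prove Proposition 3 together with a stronger induction hypothesis. Put $X_0=X$. For $j\ge1$, let $X_j=\{D>\tau_j\}\subset X$, and let $A_j$ be the set of positions of $\varepsilon$-glides at time $\tau_j$. By the refinement, each component of $X_j$ is a union of triangle interiors and whole edges, arranged in a subtree. It is therefore simply connected. The sets $A_j$ are open, since an $\varepsilon$-glide can be translated slightly.

> $(H_j)$ For each component $Y$ of $X_j$, the set $A_j\cap Y$ is connected or empty. It contains every straight segment of $Y$ whose ends it contains.

Clearly $(H_0)$ holds. Assuming $(H_{j-1})$, we prove Proposition 3 for layer $j$, and then $(H_j)$.

During layer $j$, an $\varepsilon$-glide stays in one component $Y$ of $X_{j-1}$, and each triangle meets at most one such component. Fix $Y$ and put $A=A_{j-1}\cap Y$. We restrict $S$ to this layer and component, and measure time from the start of the layer. Vector operations refer to projections in the plane. For $j=1$, the set $A$ meets no edge, so the cases below in which it does are vacuous.

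### A. Five Tools

Let $\mathcal C=\{(tu,t):t\ge0,\ u\in\overline{U_j}\}$. Let $\bar S$ consist of the limits of states of $S$ that satisfy $\tau<D$.

**(T1) Propagation.** Suppose that $q\in\bar S$ and $q'\in q+\mathcal C$ lie in the layer and over one triangle, and that $q'$ satisfies $\tau<D$. Then $q'\in\bar S$. Indeed, the segment $qq'$ satisfies $\tau<D$, and so do all nearby segments.

**(T2) Slack.** If $(y,t)\in\bar S$ and $t<t'<D(y)$, with $t'$ in the layer, then $(y,t')\in S$. Also, a state of $S$ with positive time stays in $S$ when its time is reduced slightly. Both facts hold because $U_j$ is open and contains $0$.

**(T3) Routes.** Each state of $S$ over a triangle $\Delta$ is reached by a *route*. This is a flight from $A\times\{0\}$ that follows a simple path of triangles ending at $\Delta$ and is affine in each. To obtain one, join the successive first visits to the edges of that path by chords. The *length* of a route is its number of triangles. If a route to $q$ passes over $x$, then $q\in(x,0)+\mathcal C$.

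**(T4) Gluing.** Let $x_0,a_0,a_1,x_1$ be collinear in this order, with coincidences allowed. Suppose that $q_i\in(x_i,0)+\mathcal C$ for $i=0,1$. Then every point of $[q_0,q_1]$ belongs to $q+\mathcal C$ for some $q$ on the broken line

$$
q_0,\ (a_0,0),\ (a_1,0),\ q_1 .
$$

To see this, put $c_i=q_i-(x_i,0)$, and let a subscript $\lambda$ denote linear interpolation. Then $q_\lambda=(x_\lambda,0)+(1-\lambda)c_0+\lambda c_1$. If $x_\lambda\in[a_0,a_1]$, take $q=(x_\lambda,0)$. Otherwise, by symmetry, assume that $x_\lambda=a_0+\mu(x_0-a_0)$ with $\mu>0$. The ordering gives $\mu\le1-\lambda$. The point $q=(x_\lambda,0)+\mu c_0$ lies on $[(a_0,0),q_0]$, and

$$
q_\lambda-q=(1-\lambda-\mu)c_0+\lambda c_1\in\mathcal C .
$$

**(T5) Separation.** Let $a\in e$ be an end of the nonempty open interval $A\cap e$. Suppose that a maximal straight ray of $Y$, from $a$ into one side of $e$, misses $A$. Then the ray meets every path on that closed side that leads from $A$ to a point of $e$ beyond $a$.

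Indeed, the ray leaves every compact subset of $Y$, so it separates this simply connected side. The part of $A$ on this side is connected, because $A$ is connected and $A\cap e$ is an interval. It therefore lies in the same part as $A\cap e$.

### B. Proof of Proposition 3

Let $q_0,q_1\in S$ lie over $\Delta$. It suffices to prove that $[q_0,q_1]\subset\bar S$. For if both times are zero, the proposition follows from $(H_{j-1})$. Otherwise we first reduce the positive times slightly and then use (T2).

We use induction on the sum of the lengths of routes to $q_0$ and $q_1$. Let $b_i$ be the state at which route $i$ enters $\Delta$, or its initial state if it has length one. By (T1), it is enough to show that $[b_0,b_1]\subset\bar S$.

If both routes have length one, this follows from $(H_{j-1})$. So assume that route 0 enters through an edge $e_0$. If $b_1$ also lies over $e_0$, apply the induction hypothesis in the preceding triangle.

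In the remaining case, $A$ has points on both closed sides of $e_0$, so it meets $e_0$. Let $a_0$ be the point of $\overline{A\cap e_0}$ nearest to the ground point of $b_0$. It lies in the open edge $e_0$. Apply the induction hypothesis in the preceding triangle to $b_0$ and points of $(A\cap e_0)\times\{0\}$. Passing to the limit gives $[(a_0,0),b_0]\subset\bar S$.

If route 1 enters through an edge, define $a_1$ in the same way. Otherwise let $a_1$ be its starting point. In either case $a_1\notin e_0$. Since $A\cap\Delta$ is convex, the whole broken line $b_0,(a_0,0),(a_1,0),b_1$ lies in $\bar S$.

We next find $x_0=a_0-s(a_1-a_0)$, with $s\ge0$, such that $b_0\in(x_0,0)+\mathcal C$. If $b_0$ lies over $a_0$, take $s=0$. Otherwise $a_0\notin A$. Take $a'\in A\cap\Delta$ near $a_1$, and extend the segment $a'a_0$ beyond $a_0$ to a maximal ray. By $(H_{j-1})$ this ray misses $A$. By (T5), route 0 meets it at some point $x$, and then $b_0\in(x,0)+\mathcal C$. Let $a'\to a_1$, and take for $x_0$ a limit of the projections of these points $x$.

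Obtain $x_1$ symmetrically, taking $x_1=a_1$ if route 1 has length one. Now (T4) and (T1) give $[b_0,b_1]\subset\bar S$. ∎

### C. Proof of $(H_j)$

Let $Z\subset Y$ be the set of ground points of $S$. It is open and connected. By what we have just proved, it meets each triangle in a convex set.

Let $Y'\subset Y$ be a component of $X_j$. Waiting shows that $A_j\cap Y'=Z\cap Y'$. Since $Z$ is connected, it meets every edge on the tree path between any two of its points. For points of $Y'$, these edges lie in $Y'$. Convexity in each triangle now shows that $Z\cap Y'$ is connected.

*Convexity across an edge.* Let $e\subset Y'$ separate triangles $\Delta_0$ and $\Delta_1$. Let $z\in e$ be an end of the open interval $Z\cap e$. We claim that if $y_i\in Z\cap\operatorname{int}\Delta_i$ are sufficiently close to $z$, then the segment $y_0y_1$ crosses $e$ at a point $y\in Z$.

Take states $q_i\in S$ over $y_i$, strictly before the end of the layer. Let $q_\lambda$ be the point of $[q_0,q_1]$ over $y$. By (T2), it suffices to show that $q_\lambda\in\bar S$.

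Suppose that the route to $q_1$ enters $\Delta_1$ through $e$, at a state $b$. Then $(1-\lambda)q_0+\lambda b\in S$, by convexity over $\Delta_0$. Adding $\lambda(q_1-b)$ and using (T1) gives $q_\lambda\in\bar S$. The symmetric case is the same.

Otherwise each route stays on its own closed side of $e$, so $A$ meets $e$. By (T2), $\bar A\cap Y\subset Z$, and hence $z\notin\bar A$. Let $a$ be the end of $A\cap e$ nearest to $z$. Near $a$, the set $A$ is open and convex, so it has a supporting line at $a$ transversal to $e$. Extend this line to a maximal segment $\Lambda$ in $Y$.

The segment $\Lambda$ misses $A$. If it did not, a nearby point $w\in A$ would lie on its wrong side. The segment $aw$ would lie in $\bar A$ by $(H_{j-1})$, contradicting the support at $a$.

Require $y_0$ and $y_1$ to lie in a small disc about $z$ that misses $\Lambda$. Extend each route to $z$ inside this disc. By (T5), route $i$ meets $\Lambda$ at a point $x_i$ on its own side of $e$. The segments $[(a,0),q_i]$ lie in $\bar S$, by convexity over $\Delta_i$. Apply (T4) with $a_0=a_1=a$. Since $y$ belongs to both triangles, (T1) gives $q_\lambda\in\bar S$. This proves the claim.

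*Whole segments.* Let $\beta\subset Y'$ be a straight segment with ends in $Z$. If it lies along an edge, then $\beta\subset Z$ by convexity. Otherwise lengthen it slightly, so that its ends $z_0$ and $z_{k+1}$ are interior to triangles. It crosses edges $e_1,\dots,e_k$, each of which meets $Z$.

Let $z_i$ be the point of $\overline{Z\cap e_i}$ nearest to the crossing. Let $d_i$ be its signed distance from the line of $\beta$, so that $d_0=d_{k+1}=0$. Suppose that $\max_i d_i>0$, and take the last index $i$ attaining the maximum. Then $z_i$ is an end of $Z\cap e_i$, and all points of $Z\cap e_i$ have signed distance greater than $d_i$.

Move slightly from $z_i$ toward $z_{i-1}$, and also toward $z_{i+1}$. The resulting two points are limits of points of $Z$ in the two adjacent triangles. The segment between them crosses $e_i$ at signed distance less than $d_i$. Approximating its ends by points of $Z$ contradicts the claim.

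Negative values are excluded in the same way. Thus every crossing lies in $\overline{Z\cap e_i}$. The same holds for small translates of $\beta$ to either side, so every crossing lies in the interval $Z\cap e_i$ itself. Convexity in each triangle now gives $\beta\subset Z$. ∎

## Appendix B. Lifts of a Plane Tree

We prove Proposition 4. Let $z_1,\dots,z_k$ be the points of $G\cap e$, in order along $e$. Let $e_i$ be the copy of $e$ that contains the lift of $z_i$ in the lifted tree.

Call the open segment $z_iz_{i+1}$ a *link*. Together with the tree path between its ends, it forms a simple closed curve. Let $V_i$ be the set of terrain vertices inside this curve. If $V_i$ is empty, the curve lifts to a closed curve, so $e_i=e_{i+1}$. It therefore suffices to count the distinct copies $e_i$ with $V_i\ne\emptyset$, and add one.

These curves are the fundamental cycles of a plane graph with spanning tree $G$. Their interiors are nested or disjoint. Hence there are $O(N)$ distinct nonempty sets $V_i$. Fix one such set $V$. We show that the indices with $V_i=V$ account for $O(r)$ copies.

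The corresponding curves are nested. If there is only one, we are done. Otherwise let $\lambda$ and $\lambda'$ be the links of the innermost and outermost curves. Let $P$ be the union of the four root paths to their ends.

The connected plane graph $P\cup\lambda\cup\lambda'$ has three faces. The face $F$ between the two curves is an open disc that contains no terrain vertex. It contains every other link with $V_i=V$. Its boundary walk consists of $\lambda$, $\lambda'$ and two walks in $P$. Consequently, at most two lifts of $F$ border the lift of $P$ in the lifted tree, one along each walk.

Consider one of the other links. The tree path from its end $z_i$ to $P$ stays in $F$ until it reaches $P$, since $G$ crosses no link. The lift of this link along $e_i$ therefore lies in one of those two lifts of $F$.

The set $P$ meets $e$ in at most $4r$ points, so $e\cap F$ has at most $4r+1$ components. Each lift of $F$ thus meets at most $4r+1$ copies of $e$. Including $\lambda$ and $\lambda'$, the set $V$ accounts for at most $8r+4$ copies. Summing over $V$ gives $O(Nr)$. ∎
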